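# Sharp Stability of Signed Barcodes as Measures in Any Number of Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hilbert decomposition signed measure summarizes multiparameter persistent homology by finitely many signed point masses, and it is the input to several vectorization methods. Its known stability theorem, stated in the Kantorovich–Rubinstein norm, covers one and two parameters. We extend that theorem to any number $n$ of parameters, with Lipschitz constant $2$ regardless of $n$ and of the size of the complex. The norm in our theorem equals the Kantorovich–Rubinstein norm when $n\le 2$, can be computed by linear programming, and is, up to a constant, the largest norm for which such a theorem can hold. We then determine exactly how much smoothness stability requires. On a bounded parameter range and for $n\ge2$, the Kantorovich–Rubinstein norm of order $r$ is stable if and only if $r\ge n-1$, and convolution with a radial kernel is stable if and only if the kernel has $n/2$ derivatives in $L^2$. For convolution we find the best Lipschitz constant up to a factor depending only on $n$. Analogous sharp results hold for a signed measure that encodes rank information.

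## 1 Introduction

### 1.1 Context

A monotonic function $f:S\to\mathbb R^n$ on a finite simplicial complex has persistent homology modules $H_i(f)$. Möbius inversion turns the dimension function of $H_i(f)$ into a signed point measure $\mu_{H_i(f)}$. Loiseaux, Scoccola, Carrière, Botnan and Oudot [1] build feature vectors from this measure by convolution and by slicing. Their guarantee of robustness rests on [1, Theorem 1], which is derived from [2, 3] and states that
$$\|\mu_{H_i(f)}-\mu_{H_i(g)}\|_1^{\mathsf{KR}}\le n\,\|f-g\|_1\qquad\text{for } n\in\{1,2\}.\tag{1}$$
The constant does not depend on $S$, which matters because complexes built from data are large. The case $n>2$ is left open in [1], although some of the experiments there use three parameters.

### 1.2 Contributions

Call a seminorm on signed measures *stable* if it satisfies an inequality like (1) with a constant independent of $S$. Every linear vectorization defines a seminorm, so a description of the stable seminorms decides the stability of all linear vectorizations at once. We give such a description.

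- We extend (1) to all $n$, with the optimal constant $\min(n,2)$, in a norm that dominates every stable seminorm (Theorems 1 and 2).
- We show that $n-1$ is the least order at which the classical higher-order Kantorovich–Rubinstein norms are stable (Theorem 3).
- We characterize the radial kernels and the slicing measures for which the convolution and the sliced distance of [1] are stable (Theorem 4 and Proposition 2).

**The norm.** The Kantorovich–Rubinstein norm charges for each point mass that moves. Our norm also allows the whole signed measure of a staircase to move at the price of a single point mass. For $n\le2$ the relevant staircases are single points, and we recover (1).

**Smoothness thresholds.** For $n=2$, the thresholds $n-1$ and $n/2$ both equal one derivative, which is the regularity used in [1]. For larger $n$ they differ, and both exceed one. In particular, a change of norm in (1) cannot be avoided.

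**A stronger descriptor.** The same method applies to the Möbius inversion of the birth–death function, where the thresholds become $2n-1$ and $n$ (Corollary 1).

### 1.3 Related work

The closest results are (1) and its two ingredients, both for $n\le2$. These are the stability of the presentation distance, due to Bjerkevik and Lesnick [2], and the stability of Hilbert functions with respect to that distance, due to Oudot and Scoccola [3]. For general $n$, the paper [3] proves bottleneck stability of Betti signed barcodes, and [4, Appendix E] obtains Lipschitz continuity of $f\mapsto\mu_{H_i(f)}$ on each fixed complex. Feng, Wachira and Wei [5] show, for all $n$, that bounded features become Lipschitz when averaged over random grid translations. Their bound for the averaged signed measure in terms of the presentation distance assumes $n\le2$. Euler characteristic descriptors are stable for all $n$ [1, 6], but they merge the homological degrees.

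Several ideas used below come from elsewhere. Interpolating between two filtrations and subdividing wherever the order of the simplices changes is the strategy of Skraba and Turner [7]. Universal properties of Wasserstein norms, modeled on the Arens–Eells construction, are developed by Bubenik and Elchesen [8]. Higher-order transport norms go back to Zolotarev [9]; see also [10]. Arzelà variation and its relation to differences of monotonic functions are classical [11]. We also use the Hlawka–Zaremba integration by parts [12], and Gallagher's device of convolving with a box to bound the mean square of an exponential sum [13].

## 2 Background

Homology has coefficients in a fixed field. We give $\mathbb R^m$ the product order and regard $\mathbb R^0$ as a point. For a finite nonempty set $A\subseteq\mathbb R^m$, let $\vee A$ be its coordinatewise maximum, and let ${\uparrow}A=\{x: x\ge a\text{ for some }a\in A\}$. We write $Q_L=[0,L]^n$ for $L>0$.

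**Point measures.** Let $\mathcal P(X)$ be the space of finite real linear combinations of Dirac measures on $X\subseteq\mathbb R^m$, and let $\mathcal P_0(X)$ be the subspace of total mass zero. A point measure $\mu$ is determined by its distribution function $F_\mu(x)=\mu(\{y:y\le x\})$.

**Filtrations.** For a monotonic $f:S\to\mathbb R^n$, put $S^f_x=\{\tau\in S:f(\tau)\le x\}$ and $H_i(f)(x)=H_i(S_x^f)$. For two such functions $f,g$, put
$$\Delta_k=\sum_{\dim\tau=k}\|f(\tau)-g(\tau)\|_1,\qquad \|f-g\|_1=\sum_k\Delta_k.$$

**Descriptors.** The *Hilbert decomposition signed measure* of a finitely presentable module $M$ is the point measure $\mu_M$ with $F_{\mu_M}(x)=\dim M(x)$. The *birth–death measure* $\beta_i(f)\in\mathcal P(\mathbb R^{2n})$ is defined by
$$F_{\beta_i(f)}(x,y)=\dim\big(Z_i(S^f_x)\cap B_i(S^f_y)\big)\qquad (x,y\in\mathbb R^n),$$
where $Z_i$ and $B_i$ denote cycles and boundaries. Its existence is checked in Appendix A.2. It is a measure-valued form of the generalized persistence diagram of McCleary and Patel [14]. Together with $\mu_{H_i(f)}$ it determines the rank invariant, because for $x\le y$ the kernel of $H_i(f)(x)\to H_i(f)(y)$ has dimension $F_{\beta_i(f)}(x,y)-F_{\beta_i(f)}(x,x)$.

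**Presentation distance.** To two presentations with the same underlying matrix, assign as cost the sum of the $\ell^1$-distances between corresponding grades of generators and relations. The distance $d_I^1(M,M')$ of [2] is the infimum of the total cost over finite sequences of modules from $M$ to $M'$ in which consecutive terms have such presentations.

**Transport norms.** For $\lambda\in\mathcal P_0(\mathbb R^n)$, the norm $\|\lambda\|_1^{\mathsf{KR}}$ is the least cost of transporting $\lambda^+$ to $\lambda^-$ with the $\ell^1$ ground distance. Let $r=k+\gamma\ge1$, with $k\in\mathbb N$ and $0<\gamma\le1$. The *Kantorovich–Rubinstein norm of order $r$* is
$$\|\lambda\|_{(r)}=\sup_\varphi\int\varphi\,d\lambda.$$
Here $\varphi$ ranges over smooth functions whose partial derivatives of orders $1,\dots,k$ are bounded by $1$ in absolute value, and whose partial derivatives of order $k$ are $\gamma$-Hölder with constant $1$ for the $\ell^1$-distance. By Kantorovich duality, $\|\cdot\|_{(1)}=\|\cdot\|_1^{\mathsf{KR}}$.

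## 3 Stable norms and stable vectorizations

We first define the norm, then state the stability theorems, and then apply them to vectorizations. All proofs are in Appendix A.

### 3.1 The Arzelà–Kantorovich norm

The *staircase measure* of a finite nonempty set $A\subseteq\mathbb R^m$ is
$$\sigma_A=\sum_{\emptyset\ne B\subseteq A}(-1)^{|B|+1}\delta_{\vee B}.\tag{2}$$
By inclusion–exclusion, $F_{\sigma_A}=\mathbf 1_{{\uparrow}A}$, so $\sigma_A$ has total mass one. If $m\le1$, then $\sigma_A$ is a Dirac measure.

Once a direction $j\in\{1,\dots,n\}$ is chosen, we write points of $\mathbb R^n$ as $x=(x_j;x')$ with $x'\in\mathbb R^{n-1}$, and we form product measures accordingly.

**Definition 1.** A *move* in direction $j$ is a measure
$$\omega=(\delta_s-\delta_t)\otimes\sigma_A,$$
where $s<t$ and $A\subseteq\mathbb R^{n-1}$ is finite and nonempty. Its *length* is $\ell(\omega)=t-s$. It is a move *in* a set $X$ if $\{s,t\}\times A\subseteq X$. The *Arzelà–Kantorovich norm* of $\lambda\in\mathcal P_0(\mathbb R^n)$ is
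$$\|\lambda\|^{\mathsf{AK}}=\inf\Big\{\sum_k|c_k|\,\ell(\omega_k)\;:\;\lambda=\sum_kc_k\omega_k\Big\},$$
where the infimum runs over finite real combinations of moves in all directions.

The name comes from a second description. The *Arzelà variation* of $\nu\in\mathcal P(\mathbb R^m)$ is
$$V(\nu)=\sup_{x_0\le\dots\le x_p}\Big(|F_\nu(x_0)|+\sum_{l=1}^p|F_\nu(x_l)-F_\nu(x_{l-1})|\Big).\tag{3}$$

**Proposition 1.**

1. The function $\|\cdot\|^{\mathsf{AK}}$ is a norm. It is at most $\|\cdot\|_1^{\mathsf{KR}}$, with equality when $n\le2$.
2. Let $\lambda$ be supported on a finite grid $G=\prod_jG_j$, where $G_j=\{t_{j,0}<t_{j,1}<\cdots\}$. Then the infimum in Definition 1 is attained by moves in $G$, and
$$\|\lambda\|^{\mathsf{AK}}=\min\Big\{\sum_{j,k}(t_{j,k+1}-t_{j,k})\,V(\nu_{j,k})\;:\;\lambda=\sum_{j,k}(\delta_{t_{j,k}}-\delta_{t_{j,k+1}})\otimes\nu_{j,k}\Big\},\tag{4}$$
where $\nu_{j,k}$ ranges over $\mathcal P(\prod_{l\ne j}G_l)$.

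If $V$ is replaced by the total variation of measures, then (4) becomes the usual minimum-cost flow formula for $\|\cdot\|_1^{\mathsf{KR}}$.

**Computation.** The proof shows that, on a grid, $V(\nu)$ is the least value at the top vertex of a function $T$ such that $T+F_\nu$ and $T-F_\nu$ are nonnegative and monotonic. Written in terms of distribution functions, (4) is therefore a linear program with $O(n|G|)$ variables and $O(n^2|G|)$ constraints.

### 3.2 Stability of the signed measures

**Theorem 1.** *Let $n\ge1$ and $i\ge0$, let $S$ be a finite simplicial complex, and let $f,g:S\to\mathbb R^n$ be monotonic.*

1. *We have*
$$\|\mu_{H_i(f)}-\mu_{H_i(g)}\|^{\mathsf{AK}}\le\Delta_i+\min(n,2)\,\Delta_{i+1}\le\min(n,2)\,\|f-g\|_1.$$
*The constant $\min(n,2)$ is optimal for every $n$ and $i$.*
2. *In $\mathcal P_0(\mathbb R^{2n})$, we have $\|\beta_i(f)-\beta_i(g)\|^{\mathsf{AK}}\le\Delta_i+2\Delta_{i+1}$.*
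3. *If $M,M'$ are finitely presentable $n$-parameter modules with $d^1_I(M,M')<\infty$, then $\|\mu_M-\mu_{M'}\|^{\mathsf{AK}}\le\min(n,2)\,d_I^1(M,M')$.*

By Proposition 1, the case $n\le2$ of part 1 contains (1), and the case $n\le2$ of part 3 is the Wasserstein stability theorem of [3].

Next we show that no essentially larger norm is stable. Let $Q$ be $\mathbb R^n$ or $Q_L$, and let $N$ be a seminorm on $\mathcal P_0(Q)$. Let $\operatorname{Lip}_i(N,Q)\in[0,\infty]$ be the least $C$ such that
$$N(\mu_{H_i(f)}-\mu_{H_i(g)})\le C\,\|f-g\|_1$$
for all finite $S$ and all monotonic $f,g:S\to Q$. We call $N$ *stable on $Q$* if this constant is finite. Let $\Lambda(N,Q)\in[0,\infty]$ be the least $C$ such that $N\le C\|\cdot\|^{\mathsf{AK}}$ on $\mathcal P_0(Q)$. By Proposition 1(2),
$$\Lambda(N,Q)=\sup\{N(\omega)/\ell(\omega):\omega\text{ is a move in }Q\}.\tag{5}$$

**Theorem 2.** *For $i\ge1$,*
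$$\Lambda(N,Q)\le\operatorname{Lip}_i(N,Q)\le2\Lambda(N,Q).$$
*For $i=0$, the same holds with $\frac12\Lambda(N,Q)$ on the left. Hence stability does not depend on $i$, and $N$ is stable if and only if it is dominated by a multiple of $\|\cdot\|^{\mathsf{AK}}$.*

Applying this criterion to the classical norms gives a second extension of (1).

**Theorem 3.** *Let $n\ge2$, $r\ge1$ and $L>0$. The norm $\|\cdot\|_{(r)}$ is stable on $Q_L$ if and only if $r\ge n-1$. In that case, all monotonic $f,g:S\to Q_L$ satisfy*
$$\|\mu_{H_i(f)}-\mu_{H_i(g)}\|_{(r)}\le2\,(1+L)^{n-2}\,\|f-g\|_1,$$
*and the order of growth $L^{n-2}$ as $L\to\infty$ is optimal.*

For $n=2$ and $r=1$, this is exactly (1).

### 3.3 Stability of the vectorizations

#### 3.3.1 Convolution

For $K\in L^2(\mathbb R^n)$, the convolution vectorization of [1] sends $\mu$ to $K*\mu\in L^2(\mathbb R^n)$. Its seminorm is $N_K(\lambda)=\|K*\lambda\|_2$. With the convention $\widehat K(\xi)=\int e^{-\mathrm i\xi\cdot x}K(x)\,dx$, define
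$$\Gamma_L(K)=\Big(\int_{\mathbb R^n}|\widehat K(\xi)|^2\,|\xi|^2\,(1+L|\xi|)^{n-2}\,d\xi\Big)^{1/2}\in[0,\infty].$$

**Theorem 4.** *For each $n\ge2$ there are constants $0<c_n\le C_n<\infty$ such that, for all radial $K\in L^2(\mathbb R^n)$, all $L>0$ and all $i\ge0$,*
$$c_n\,\Gamma_L(K)\le\operatorname{Lip}_i(N_K,Q_L)\le C_n\,\Gamma_L(K).$$
*In particular, convolution with $K$ is stable on $Q_L$ if and only if $K$ lies in the Sobolev space $W^{n/2,2}(\mathbb R^n)$.*

For comparison, the hypothesis on the kernel in [1, Theorem 2] is equivalent to $K\in W^{1,2}$. By Plancherel's theorem, our upper bound also applies to any kernel $K'$ with $|\widehat{K'}|\le|\widehat K|$. It therefore covers Gaussians of arbitrary covariance.

**Example 1.** For the Gaussian density with covariance $b^2I$, the best Lipschitz constant of $f\mapsto K*\mu_{H_i(f)}$ is
$$b^{-1-n/2}\,(1+L/b)^{n/2-1},$$
up to a factor depending only on $n$. Thus the Gaussian vectorization is stable on $Q_L$ for every number of parameters.

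**Example 2.** For $q>0$, the Fourier transform of $K(x)=(1-|x|^2)_+^q$ is a multiple of $|\xi|^{-n/2-q}J_{n/2+q}(|\xi|)$ [15, Chapter IV]. By the asymptotics of Bessel functions, $K$ is stable exactly when $q>(n-1)/2$. So the Epanechnikov kernel, with $q=1$, is stable for two parameters but not for three.

#### 3.3.2 Slicing

Let $\alpha$ be a finite measure on the unit sphere $\mathbb S^{n-1}$, and let $\pi^\theta(x)=\theta\cdot x$. The sliced Wasserstein distance of [1] is induced by the seminorm
$$N_\alpha(\lambda)=\int\|\pi^\theta_*\lambda\|^{\mathsf{KR}}_1\,d\alpha(\theta).$$

**Proposition 2.** *Let $Q$ be $\mathbb R^n$ or $Q_L$. The seminorm $N_\alpha$ is stable on $Q$ if and only if $\alpha$-almost every $\theta$ has at most two nonzero coordinates. In that case, $\operatorname{Lip}_i(N_\alpha,Q)\le2\alpha(\mathbb S^{n-1})$.*

#### 3.3.3 Birth–death measures

**Corollary 1.** *Let $n\ge1$, $i\ge0$ and $L>0$. Consider monotonic functions $f:S\to Q_L$ with the distance $\|f-g\|_1$.*

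1. *For $r\ge1$, the map $f\mapsto\beta_i(f)$ is Lipschitz for $\|\cdot\|_{(r)}$, uniformly in $S$, if and only if $r\ge2n-1$.*
2. *For radial $K\in L^2(\mathbb R^{2n})$, the map $f\mapsto K*\beta_i(f)\in L^2(\mathbb R^{2n})$ is Lipschitz, uniformly in $S$, if and only if $K\in W^{n,2}(\mathbb R^{2n})$.*

## 4 Conclusions

The two-parameter stability theorem for Hilbert decomposition signed measures is a special case of a theorem that holds for all $n$ with the same constant. Since the norm in that theorem is maximal, the stability of a linear vectorization can be decided by testing it on staircases. Carrying out this test gives exact conditions for smooth test functions, radial kernels and slicing measures.

**Limitations.** (1) For $n\ge3$, Theorems 3 and 4 need a bounded parameter range, and their lower bounds show that this is unavoidable. (2) The lower bound in Theorem 4 is proved only for radial kernels. (3) The linear program (4) has size polynomial in $|G|$, but $|G|$ can be exponential in $n$. (4) The results concern the exact measures, before any rounding to a fixed grid, and we report no experiments.

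**Future work.** It would be useful to have a combinatorial algorithm for (4). One can also ask whether the thresholds drop for special families of filtrations, such as those on function-Rips complexes of low-dimensional point clouds.

## References

[1] D. Loiseaux, L. Scoccola, M. Carrière, M. B. Botnan, S. Oudot. Stable vectorization of multiparameter persistent homology using signed barcodes as measures. *NeurIPS*, 2023. arXiv:2306.03801.

[2] H. B. Bjerkevik, M. Lesnick. $\ell^p$-distances on multiparameter persistence modules. arXiv:2106.13589.

[3] S. Oudot, L. Scoccola. On the stability of multigraded Betti numbers and Hilbert functions. *SIAM J. Appl. Algebra Geom.* 8, 2024.

[4] L. Scoccola, S. Setlur, D. Loiseaux, M. Carrière, S. Oudot. Differentiability and optimization of multiparameter persistent homology. arXiv:2406.07224.

[5] Z. Feng, A. Wachira, G.-W. Wei. Stability of discretized multiparameter persistence under random grid translations. arXiv:2612.47414.

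[6] O. Hacquard, V. Lebovici. Euler characteristic tools for topological data analysis. arXiv:2303.14040.

[7] P. Skraba, K. Turner. Wasserstein stability for persistence diagrams. arXiv:2006.16824.

[8] P. Bubenik, A. Elchesen. Virtual persistence diagrams, signed measures, Wasserstein distances, and Banach spaces. arXiv:2012.10514.

[9] V. M. Zolotarev. Metric distances in spaces of random variables and their distributions. *Math. USSR-Sb.* 30, 1976.

[10] L. G. Hanin, S. T. Rachev. Mass-transshipment problems and ideal metrics. *J. Comput. Appl. Math.* 56, 1994.

[11] C. R. Adams, J. A. Clarkson. Properties of functions $f(x,y)$ of bounded variation. *Trans. Amer. Math. Soc.* 36, 1934.

[12] S. K. Zaremba. Some applications of multidimensional integration by parts. *Ann. Polon. Math.* 21, 1968.

[13] P. X. Gallagher. A large sieve density estimate near $\sigma=1$. *Invent. Math.* 11, 1970.

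[14] A. McCleary, A. Patel. Edit distance and persistence diagrams over lattices. *SIAM J. Appl. Algebra Geom.* 6, 2022.

[15] E. M. Stein, G. Weiss. *Introduction to Fourier Analysis on Euclidean Spaces*. Princeton University Press, 1971.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

*Comparison of the norms.* By changing one coordinate at a time, we can write $\delta_x-\delta_y$ as a signed sum of moves with $|A|=1$ and total length $\|x-y\|_1$. Applying this to an optimal transport plan gives $\|\lambda\|^{\mathsf{AK}}\le\|\lambda\|_1^{\mathsf{KR}}$. Thus $\|\cdot\|^{\mathsf{AK}}$ is finite, and it is a seminorm by construction. If $n\le2$, every move has the form $\delta_x-\delta_y$ and has length $\|x-y\|_1$. The triangle inequality for $\|\cdot\|_1^{\mathsf{KR}}$ then gives the reverse inequality.

*Reduction to the grid.* For $u\in(0,1)$, define a nondecreasing map $R_{j,u}:\mathbb R\to G_j$ as follows. Between consecutive elements $a<b$ of $G_j$, it sends $t$ to $a$ if $t\le a+u(b-a)$, and to $b$ otherwise. Outside $[\min G_j,\max G_j]$, it sends $t$ to the nearest endpoint. The average $\int_0^1R_{j,u}(t)\,du$ is the point of $[\min G_j,\max G_j]$ nearest to $t$. Therefore
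$$\int_0^1\big(R_{j,u}(t)-R_{j,u}(s)\big)\,du\le t-s\qquad(s<t).\tag{6}$$

The product map $R_u=\prod_jR_{j,u}$ fixes $G$ and commutes with coordinatewise maxima. By (2) and inclusion–exclusion, it pushes a move $(\delta_s-\delta_t)\otimes\sigma_A$ in direction $j$ either to zero or to a move in $G$ of length $R_{j,u}(t)-R_{j,u}(s)$. So it turns any representation of $\lambda$ into a representation by moves in $G$. By (6), for some $u$ this does not increase the cost.

There are finitely many moves in $G$, and each has positive length. Hence the infimum is attained, and it is positive if $\lambda\ne0$. Every point measure is supported on some grid, so $\|\cdot\|^{\mathsf{AK}}$ is a norm.

*Formula (4).* Take an optimal representation by moves in $G$, split the moves at the grid levels, and collect terms. Since $V$ is a seminorm and $V(\sigma_A)=1$, this gives a decomposition as in (4) of cost at most $\|\lambda\|^{\mathsf{AK}}$.

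For the converse, it suffices to write each point measure $\nu$ on a finite grid $G'$ as $\sum_kc_k\sigma_{A_k}$ with $\sum_k|c_k|\le V(\nu)$. For $x\in G'$, let $T(x)$ be the maximum of the expression in (3) over chains in $G'$ that end at $x$. Then $T\ge|F_\nu|$, and
$$T(y)-T(x)\ge|F_\nu(y)-F_\nu(x)|\qquad(x\le y).$$
So the functions $P_\pm=(T\pm F_\nu)/2$ are nonnegative and monotonic on $G'$.

Decomposing by superlevel sets writes $P_\pm$ as a nonnegative combination of functions $\mathbf 1_{{\uparrow}A}$ with $A\subseteq G'$. The coefficients sum to $P_\pm(\vee G')$. We have $F_\nu=P_+-P_-$, and a measure on $G'$ is determined by its distribution function on $G'$. This gives a representation of $\nu$ with $\sum_k|c_k|\le T(\vee G')\le V(\nu)$. ∎

### A.2 Proof of the inequalities in Theorem 1

Let $(v_e)_{e\in E}$ be a finite family of vectors, and let $p:E\to\mathbb R^n$ be any function. Put $E_x=\{e:p(e)\le x\}$. Define point measures $\rho_p$ and $\zeta_p$, the *rank* and *nullity measures*, by
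$$F_{\rho_p}(x)=\dim\operatorname{span}\{v_e:e\in E_x\},\qquad F_{\zeta_p}(x)=|E_x|-F_{\rho_p}(x).$$

To see that they exist, note that by Möbius inversion every set function that vanishes on $\emptyset$ has the form $E'\mapsto\sum_{\emptyset\ne B\subseteq E'}c_B$. Its value on $E_x$ is then the distribution function of $\sum_Bc_B\delta_{\vee p(B)}$ at $x$. This also shows that the total masses do not depend on $p$, and that both measures are supported in any cube containing $p(E)$.

**Lemma 1.** *Let $p,q:E\to\mathbb R^n$, and put $d=\sum_e\|p(e)-q(e)\|_1$. Then*
$$\|\zeta_p-\zeta_q\|^{\mathsf{AK}}\le d,\qquad\|\rho_p-\rho_q\|^{\mathsf{AK}}\le\min(n,2)\,d.$$

*Proof.* No monotonicity is required of $p$ and $q$, so we may pass from one to the other by changing one coordinate of one element at a time. We subdivide each such change at the corresponding coordinates of the other elements. The quantity $d$ is additive along these steps. By the triangle inequality and symmetry, we may therefore assume that $p$ and $q$ differ only in that
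$$p_j(e)=s<t=q_j(e),$$
and that no $p_j(e')$ with $e'\ne e$ lies in $(s,t)$.

Let $p'$ denote $p$ with coordinate $j$ deleted. The sets $E_x$ for $p$ and for $q$ differ exactly when $x_j\in[s,t)$ and $x'\ge p'(e)$. For such $x$, they are $E(x')\cup\{e\}$ and $E(x')$ respectively, where
$$E(x')=\{e'\ne e:\ p_j(e')\le s,\ p'(e')\le x'\}.$$
Adding $v_e$ to a family raises the nullity by one if $v_e$ lies in the span of the family, and leaves it unchanged otherwise. Hence
$$F_{\zeta_p}(x)-F_{\zeta_q}(x)=\mathbf 1_{[s,t)}(x_j)\,\mathbf 1_U(x'),$$
where $U$ is the set of $x'\ge p'(e)$ such that $v_e\in\operatorname{span}\{v_{e'}:e'\in E(x')\}$.

Let $A$ consist of the points $\vee p'(B\cup\{e\})$, where $B$ ranges over the subsets of $\{e'\ne e:p_j(e')\le s\}$ whose span contains $v_e$. Either $A$ and $U$ are both empty, or $U={\uparrow}A$. So $\zeta_p-\zeta_q$ is zero or a single move of length $t-s$. This proves the first bound.

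For the second bound, observe that
$$\rho_p-\rho_q=(\delta_{p(e)}-\delta_{q(e)})-(\zeta_p-\zeta_q),$$
which has norm at most $2(t-s)$. If $n=1$, then $\zeta_p-\zeta_q$ is $0$ or $\delta_s-\delta_t$, and the norm is at most $t-s$. ∎

*Part 1.* Consider the family $(\partial\tau)_{\dim\tau=k}$, graded by $f$, and denote its two measures by $\zeta^k_f$ and $\rho^k_f$. Then $\mu_{H_i(f)}=\zeta^i_f-\rho^{i+1}_f$, and Lemma 1 gives the inequality. Optimality is shown in Appendix A.3.

*Part 2.* Choose $c\in\mathbb R^n$ below all values of $f$ and $g$. Consider the following family of $i$-chains, graded in $\mathbb R^{2n}$:

- each $i$-simplex $\tau$, with grade $(f(\tau),c)$;
- the boundary $\partial\tau'$ of each $(i+1)$-simplex $\tau'$, with grade $(c,f(\tau'))$.

Let $\zeta'_f$ be its nullity measure, and let $\zeta''_f$ be the nullity measure of the subfamily of boundaries. For $x,y\ge c$, put $C=C_i(S^f_x)$ and $B=B_i(S^f_y)$. Then
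$$F_{\zeta'_f}(x,y)-F_{\zeta''_f}(x,y)=\dim C+\dim B-\dim(C+B)=\dim(C\cap B).$$
For all other $(x,y)$, both sides vanish. Boundaries are cycles, so $C\cap B=Z_i(S^f_x)\cap B$. Thus $\beta_i(f)$ exists and equals $\zeta'_f-\zeta''_f$. Lemma 1 now gives the bound $(\Delta_i+\Delta_{i+1})+\Delta_{i+1}$.

*Part 3.* Suppose that $M$ has a presentation with generators at grades $a_k$ and with relation columns $(v_e)$ at grades $p(e)$. Then $\mu_M=\sum_k\delta_{a_k}-\rho_p$. For two presentations with the same matrix, Lemma 1 bounds the distance between the measures by $\min(n,2)$ times the cost. Sum along a sequence of modules and take the infimum. ∎

### A.3 Proof of Theorem 2 and optimality in Theorem 1

The upper bound in Theorem 2 follows from Theorem 1(1). For the lower bound, we realize each move by a perturbation of a filtration.

Let $\omega=(\delta_s-\delta_t)\otimes\sigma_A$ be a move in $Q$, in direction $j$. Choose a lower bound $b$ of $A$ with $(s;b)\in Q$. Let $i\ge1$. Form a complex $S$ from an $i$-simplex $\tau$ and its faces by attaching, for each $a\in A$, a cone over the boundary of $\tau$ with a new apex $w_a$. Assign grades as follows.

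- The proper faces of $\tau$ have grade $(s;b)$ under both $f$ and $g$.
- The simplices containing $w_a$ have grade $(s;a)$ under both $f$ and $g$.
- Finally, $f(\tau)=(s;b)$ and $g(\tau)=(t;b)$.

The simplex $\tau$ is maximal, so both functions are monotonic, and $\|f-g\|_1=t-s$.

The sublevel sets differ exactly when $x_j\in[s,t)$ and $x'\ge b$, and then $S^f_x=S^g_x\cup\{\tau\}$. If $x'\in{\uparrow}A$, a cone is present in $S_x^g$, so $\partial\tau$ is already a boundary there. Adding $\tau$ then raises $\dim H_i$ by one and leaves $H_{i-1}$ unchanged. If $x'\notin{\uparrow}A$, then $S^g_x$ has no $i$-simplices. Adding $\tau$ then lowers $\dim H_{i-1}$ by one and leaves $H_i$ unchanged. Therefore
$$\mu_{H_i(f)}-\mu_{H_i(g)}=\omega,\qquad\mu_{H_{i-1}(f)}-\mu_{H_{i-1}(g)}=\omega-(\delta_s-\delta_t)\otimes\delta_b.\tag{7}$$

For $i\ge1$, the first identity and (5) give $\operatorname{Lip}_i\ge\Lambda$. For degree zero, use the construction with $i=1$ and add an isolated vertex with the same grades as $\tau$. By the second identity, the difference of the degree-zero measures becomes $\omega$, while $\|f-g\|_1=2\ell(\omega)$. Hence $\operatorname{Lip}_0\ge\Lambda/2$. This proves Theorem 2.

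It remains to check optimality in Theorem 1(1). For $n=1$, delaying an isolated vertex, or one top simplex of a triangulated $i$-sphere, attains the constant $1$. For $n\ge2$, use the construction above in dimension $i+1$, with $s=0$, $t=1$, $b=0$ and $A=\{a\}$ for a standard basis vector $a$. By (7), the difference in degree $i$ is $(\delta_0-\delta_1)\otimes(\delta_a-\delta_0)$. It has total variation $4$ and is supported on a grid of four points. Every move in that grid has length $1$ and total variation $2$. By Proposition 1(2), the norm of the difference is at least $2=2\|f-g\|_1$. ∎

### A.4 Proof of Theorem 3

Put $m=n-1\ge1$. For a set $J$ of coordinates, write $\partial_J=\prod_{l\in J}\partial_l$.

**Lemma 2.** *If $A\subseteq[0,L]^m$ is finite and nonempty and $\psi$ is smooth, then*
$$\Big|\int\psi\,d\sigma_A\Big|\le\sum_{J\subseteq\{1,\dots,m-1\}}L^{|J|}\sup_{[0,L]^m}|\partial_J\psi|.$$

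*Proof.* Write points of $[0,L]^m$ as $(y,z)$ with $y\in[0,L]^{m-1}$. For $u\in[0,L]^J$, let $\bar u\in[0,L]^{m-1}$ be obtained by setting the coordinates outside $J$ equal to $L$. The fundamental theorem of calculus, applied in each coordinate of $y$, gives
$$\psi(y,z)=\sum_J(-1)^{|J|}\int_{[0,L]^J}\mathbf 1[y\le\bar u]\;\partial_J\psi(\bar u,z)\,du.$$
Integrate this identity against $\sigma_A$. For fixed $\bar u$, restrict $\sigma_A$ to $\{y\le\bar u\}$ and take the marginal in $z$. This marginal has distribution function $z\mapsto\mathbf 1_{{\uparrow}A}(\bar u,z)$, so it is zero or a Dirac measure. Hence
$$\Big|\int\mathbf 1[y\le\bar u]\;\partial_J\psi(\bar u,z)\,d\sigma_A(y,z)\Big|\le\sup_{[0,L]^m}|\partial_J\psi|.$$
Integrating over $u$ and summing over $J$ proves the lemma. ∎

*Upper bound.* Let $r\ge n-1$, and let $\varphi$ be a test function for $\|\cdot\|_{(r)}$. All its partial derivatives of orders $1,\dots,n-1$ are bounded by $1$. Given a move $\omega=(\delta_s-\delta_t)\otimes\sigma_A$ in $Q_L$, put $\psi=\varphi(s;\cdot)-\varphi(t;\cdot)$. Then $|\partial_J\psi|\le t-s$ whenever $|J|\le n-2$. Lemma 2 gives
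$$\Big|\int\varphi\,d\omega\Big|\le(1+L)^{n-2}\,\ell(\omega).$$
The claimed inequality follows from (5) and Theorem 2.

*Lower bounds.* For an integer $p\ge1$, let
$$A_p=\Big\{a/p:\ a\in\mathbb N^m,\ \sum_la_l=p\Big\}\subseteq[0,1]^m.\tag{8}$$
This is an antichain with $\binom{p+m-1}{m-1}\ge p^{n-2}/(n-2)!$ elements. Take $p\ge L$, put $h=L/p\le1$, and consider the move
$$\omega=(\delta_0-\delta_h)\otimes\sigma_{LA_p}$$
in $Q_L$. By (2), it is supported on $h\mathbb Z^n$ and has mass $1$ at each point $(0;La)$ with $a\in A_p$.

Fix a smooth function $\eta$ supported in $\{|x|<1/2\}$ with $\eta(0)=1$, and put
$$\Phi(x)=\sum_{a\in A_p}\eta\big(x-(0;pa)\big).$$
The summands have disjoint supports, so each derivative of $\Phi$ is bounded independently of $p$. The same then holds for the Hölder constants of these derivatives. Since $h\le1$, the function $\varphi(x)=c\,h^r\,\Phi(x/h)$ is a test function for $\|\cdot\|_{(r)}$, for some $c=c(n,r)>0$. Thus
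$$\frac{\|\omega\|_{(r)}}{\ell(\omega)}\ge c\,h^{r-1}|A_p|\ge\frac{c}{(n-2)!}\,L^{r-1}p^{\,n-1-r}.$$
If $r<n-1$, the right-hand side tends to infinity with $p$. For any $r\ge1$ and $L\ge1$, the choice $p=\lceil L\rceil$ makes it at least $c'(n,r)L^{n-2}$ with $c'(n,r)>0$. Both remaining claims now follow from (5) and Theorem 2. ∎

### A.5 Proof of Theorem 4

Throughout, $c$ and $C$ denote positive constants that depend only on $n$, and $m=n-1$. By Theorem 2, it suffices to compare $\Lambda(N_K,Q_L)$ with $\Gamma_L(K)$. For $\widetilde K(x)=K(Lx)$, a change of variables gives
$$\Lambda(N_K,Q_L)=L^{n/2-1}\Lambda(N_{\widetilde K},Q_1),\qquad\Gamma_L(K)=L^{n/2-1}\Gamma_1(\widetilde K).$$
So we assume $L=1$, and we write $\Lambda$ and $\Gamma$ for the two quantities. Since $K$ is radial, it suffices to consider moves in direction $n$, and we may write $|\widehat K(\xi)|=\kappa(|\xi|)$. In polar coordinates,
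$$\Gamma^2=|\mathbb S^{n-1}|\int_0^\infty\kappa(R)^2R^{n+1}(1+R)^{n-2}\,dR.\tag{9}$$

For a measurable function $w$ on $\mathbb R^m$, define
$$I(w)=\int_{\mathbb R^n}\kappa(|\xi|)^2\,\xi_n^2\,|w(\xi')|^2\,d\xi.$$
For fixed $\xi'$, substitute $|\xi_n|=\sqrt{R^2-|\xi'|^2}$. Tonelli's theorem gives
$$I(w)=2\int_0^\infty\kappa(R)^2R\int_{|\xi'|\le R}\sqrt{R^2-|\xi'|^2}\;|w(\xi')|^2\,d\xi'\,dR.\tag{10}$$
The problem is thereby reduced to mean-square estimates over balls, which the next two lemmas supply.

**Lemma 3.** *For every finite nonempty $A\subseteq[0,1]^m$ and every $R>0$,*
$$\int_{|\xi|\le R}|\widehat{\sigma_A}(\xi)|^2\,d\xi\le C\,R^m(1+R)^{m-1}.$$

*Proof.* Let $h=1/R$, let $\chi$ be the indicator function of $[0,h)^m$, and let $\mathbf e=(1,\dots,1)$. By inclusion–exclusion,
$$(\chi*\sigma_A)(x)=\sum_{\varepsilon\in\{0,1\}^m}(-1)^{|\varepsilon|}\,\mathbf 1_{{\uparrow}A}(x-h\varepsilon).$$
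This function is bounded by $2^m$ in absolute value and is supported in $[0,1+h]^m$. It vanishes unless $x\in{\uparrow}A$ and $x-h\mathbf e\notin{\uparrow}A$, because otherwise all the indicators in the sum agree.

Every point of $[0,1+h]^m$ has the form $y+u\mathbf e$, with $y$ in one of the $m$ facets through the origin, and this parametrization has Jacobian $1$. For fixed $y$, the two conditions above confine $u$ to an interval of length $h$. Hence
$$\|\chi*\sigma_A\|_2^2\le4^m\,m\,h\,(1+h)^{m-1}.$$
For $|\xi|\le R$, we have $|\widehat\chi(\xi)|=\prod_l|2\sin(h\xi_l/2)/\xi_l|\ge(h/2)^m$. By Plancherel's theorem, the integral in the statement is at most
$$C\,h^{1-2m}(1+h)^{m-1}=C\,R^m(1+R)^{m-1}.\qquad∎$$

**Lemma 4.** *Let $m\ge2$, and let $A_p$ be as in (8). As $p\to\infty$, the functions $1-\widehat{\sigma_{A_p}}$ converge pointwise to a function $w$. There is $R_0=R_0(m)\ge1$ such that*
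$$\int_{|\xi|\le R/2}|w(\xi)|^2\,d\xi\ge c\,R^{2m-1}\qquad\text{for all }R\ge R_0.$$

*Proof.* The distribution function of $\delta_0-\sigma_{A_p}$ is the indicator function of
$$D_p=\Big\{x\ge0:\sum_l\lfloor px_l\rfloor<p\Big\}\subseteq[0,1]^m.$$
So $\delta_0-\sigma_{A_p}=\partial_1\cdots\partial_m\mathbf 1_{D_p}$ in the sense of distributions. The functions $\mathbf 1_{D_p}$ converge almost everywhere to the indicator function of the simplex $D=\{x\ge0:\sum_lx_l\le1\}$. By dominated convergence, the limit in the statement exists and equals
$$w(\xi)=\mathrm i^m\,\xi_1\cdots\xi_m\,\widehat{\mathbf 1_D}(\xi).$$

We estimate $w$ near the diagonal. Let $\xi=t\mathbf e+(v,0)$, with $t\ge2$ and $v\in[-1,1]^{m-1}$. Put $D'=\{y\in\mathbb R^{m-1}:y\ge0,\ \sum_ly_l\le1\}$. Slicing $D$ by the value $u=\sum_lx_l$ gives
$$\widehat{\mathbf 1_D}(\xi)=\int_0^1e^{-\mathrm itu}\,\Psi(u)\,du,\qquad\Psi(u)=u^{m-1}\int_{D'}e^{-\mathrm iu\,v\cdot y}\,dy.$$
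Since $m\ge2$, we have $\Psi(0)=0$. Since $|v\cdot y|\le1$ on $D'$, we have $|\Psi(1)|\ge\cos(1)\operatorname{vol}(D')$, and $|\Psi'|,|\Psi''|\le C$ on $[0,1]$. Two integrations by parts give
$$\big|\widehat{\mathbf 1_D}(\xi)-\mathrm i\,t^{-1}e^{-\mathrm it}\,\Psi(1)\big|\le C\,t^{-2}.$$
Also $|\xi_1\cdots\xi_m|\ge(t/2)^m$. Hence $|w(\xi)|\ge c\,t^{m-1}$ for all $t\ge t_0(m)$, uniformly in $v$.

For large $R$, the points $\xi$ of this form with $R/(8m)\le t\le R/(4m)$ lie in the ball of radius $R/2$. They form a set of volume $2^{m-1}R/(8m)$, on which $|w|^2\ge cR^{2m-2}$. ∎

*Upper bound.* For a move $\omega=(\delta_s-\delta_t)\otimes\sigma_A$ in $Q_1$, we have
$$|\widehat\omega(\xi)|\le\ell(\omega)\,|\xi_n|\,|\widehat{\sigma_A}(\xi')|.$$
By Plancherel's theorem, (10), Lemma 3 and (9),
$$\frac{\|K*\omega\|_2^2}{\ell(\omega)^2}\le C\,I(\widehat{\sigma_A})\le C\int_0^\infty\kappa(R)^2\,R^2\,R^{n-1}(1+R)^{n-2}\,dR\le C\,\Gamma^2.$$
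Now (5) gives $\Lambda\le C\,\Gamma$.

*Lower bound.* We may assume $\Lambda<\infty$. Apply (5) and Plancherel's theorem to the moves $(\delta_0-\delta_t)\otimes\sigma_A$, and let $t\to0$. Since $|1-e^{-\mathrm it\xi_n}|/t\to|\xi_n|$, Fatou's lemma gives
$$I(\widehat{\sigma_A})\le(2\pi)^n\Lambda^2\qquad\text{for all finite nonempty }A\subseteq[0,1]^m.\tag{11}$$
For $A=\{0\}$ we have $\widehat{\sigma_A}=1$, and radial symmetry gives
$$\int_0^\infty\kappa(R)^2R^{n+1}\,dR\le C\Lambda^2.\tag{12}$$
By (9), this settles the case $n=2$.

Let $n\ge3$. By (11) and the triangle inequality, $I(1-\widehat{\sigma_{A_p}})\le4(2\pi)^n\Lambda^2$ for every $p$. By Fatou's lemma, the function $w$ of Lemma 4 satisfies the same bound. Restrict the inner integral in (10) to $|\xi'|\le R/2$ and apply Lemma 4. This gives
$$\int_{R_0}^\infty\kappa(R)^2R^{2n-1}\,dR\le C\,I(w)\le C\Lambda^2.\tag{13}$$
Split the integral in (9) at $R_0$. Inequality (12) controls the first part and (13) controls the second. Hence $\Gamma\le C\Lambda$. ∎

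### A.6 Proof of Proposition 2

Suppose that $\theta$ has at most two nonzero coordinates, and let $\omega=(\delta_s-\delta_t)\otimes\sigma_A$ be a move in direction $j$. If $\theta_j=0$, then $\pi^\theta_*\omega=0$. Otherwise, at most one other coordinate of $\theta$ is nonzero. Each one-dimensional marginal of $\sigma_A$ is a Dirac measure, so $\pi^\theta_*\omega$ is a difference of two Dirac measures at distance $|\theta_j|\,\ell(\omega)$. If almost every $\theta$ is of this kind, then $\Lambda(N_\alpha,Q)\le\alpha(\mathbb S^{n-1})$, and Theorem 2 gives the claimed bound.

Suppose instead that the condition on $\alpha$ fails. Then $n\ge3$, and after permuting coordinates the set $\Theta=\{\theta:\theta_1\theta_2\theta_n\ne0\}$ has positive measure. It suffices to treat $Q=Q_L$. Take $u_1<\dots<u_p$ and $v_1>\dots>v_p$ in $(0,L)$, and let
$$A=\{(u_l,v_l,0,\dots,0):1\le l\le p\}\subseteq\mathbb R^{n-1}.$$
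Omitting the zero coordinates, we have
$$\sigma_A=\sum_{l\le p}\delta_{(u_l,v_l)}-\sum_{l<p}\delta_{(u_{l+1},v_l)}.$$

For fixed $\theta\in\Theta$, the projections of these $2p-1$ points are pairwise distinct linear forms in $(u,v)$. They therefore take distinct values for almost every $(u,v)$. By Fubini's theorem, we can fix $(u,v)$ so that the values are distinct for $\alpha$-almost every $\theta\in\Theta$.

Let $\omega_t=(\delta_0-\delta_t)\otimes\sigma_A$, in direction $n$. On the line, the Kantorovich–Rubinstein norm is the $L^1$-norm of the distribution function. So, for almost every $\theta\in\Theta$ and all sufficiently small $t$ depending on $\theta$,
$$\|\pi^\theta_*\omega_t\|_1^{\mathsf{KR}}=(2p-1)\,|\theta_n|\,t.$$
Fatou's lemma and (5) give $\Lambda(N_\alpha,Q_L)\ge(2p-1)\int_\Theta|\theta_n|\,d\alpha$. Since $p$ is arbitrary, Theorem 2 shows that $N_\alpha$ is not stable. ∎

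### A.7 Proof of Corollary 1

Let $N$ be $\|\cdot\|_{(r)}$ or $N_K$ on $\mathcal P_0(\mathbb R^{2n})$, and let $C_\beta$ be the best Lipschitz constant of $f\mapsto\beta_i(f)$ that is uniform in $S$. We claim that
$$\Lambda\big(N,[0,L/3]^{2n}\big)\le C_\beta\le2\Lambda\big(N,[0,L]^{2n}\big).$$
Given the claim, the corollary follows from Theorems 2, 3 and 4 in dimension $2n$.

Taking $c=0$ in Appendix A.2 shows that $\beta_i(f)$ is supported in $[0,L]^{2n}$. So the right-hand inequality follows from Theorem 1(2).

For the left-hand inequality, note that $N$ is invariant under translations and coordinate permutations. By (5), it suffices to realize each move $\omega=(\delta_s-\delta_t)\otimes\sigma_A$ in direction $1$ in the cube $[0,L/3]^n\times[2L/3,L]^n$ as $\beta_i(f)-\beta_i(g)$, with $\|f-g\|_1=t-s$.

Write each $a\in A$ as $(a',a'')$, with $a'\in\mathbb R^{n-1}$ and $a''\in\mathbb R^n$. Let $\tau$ be an $i$-simplex, and let $S$ consist of the $(i+1)$-simplices $\tau\cup\{w_a\}$, for $a\in A$, and their faces. Assign grades as follows.

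- The proper faces of $\tau$ have grade $(s;0)$ under both $f$ and $g$.
- The simplex $\tau\cup\{w_a\}$ has grade $a''$, and the other simplices containing $w_a$ have grade $(s;a')$, under both $f$ and $g$.
- Finally, $f(\tau)=(s;0)$ and $g(\tau)=(t;0)$.

Both functions are monotonic, and $\|f-g\|_1=t-s$. The space $B=B_i(S^f_y)$ is the same for $f$ and $g$. The spaces of $i$-chains at $x$ differ exactly when $x_1\in[s,t)$ and $x'\ge0$. In that case, $C_i(S_x^f)$ is obtained from $C=C_i(S^g_x)$ by adjoining $\tau$. This raises $\dim(C\cap B)$ by one if $\tau\in C+B$, and leaves it unchanged otherwise.

Suppose that some $a\in A$ satisfies $a'\le x'$ and $a''\le y$. Then $\partial(\tau\cup\{w_a\})$ lies in $B$, and all its terms other than $\pm\tau$ lie in $C$. Hence $\tau\in C+B$.

Suppose that no such $a$ exists, and that
$$\tau=z+\sum_{a''\le y}c_a\,\partial(\tau\cup\{w_a\})\qquad\text{with }z\in C.$$
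For each $a$ in the sum, the chain $z$ has no term containing $w_a$. Comparing the coefficients of an $i$-simplex containing $w_a$ gives $c_a=0$. Then $\tau\in C$, which is false.

The difference of the distribution functions of $\beta_i(f)$ and $\beta_i(g)$ is therefore $\mathbf 1_{[s,t)}(x_1)\,\mathbf 1_{{\uparrow}A}(x',y)$. Hence $\beta_i(f)-\beta_i(g)=\omega$, which proves the claim. ∎
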